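\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}{Fact}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{question}{Question}[section]
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bo}{\mathbf{0}}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Pro}{\operatorname{P}}
\newcommand{\norm}[1]{\lVert#1\rVert}
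\newcommand{\innp}[1]{\langle#1\rangle}

\begin{document}

\title{On angles between tangent cones and between normal cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Solmon's theorem says that two closed subspaces of a Hilbert space make the same Friedrichs angle as their orthogonal complements. Bauschke, Ouyang, and Wang observed that the literal analogue for convex cones is false. They extended the underlying inequality of Hundal to cones with a positive Dixmier angle, and they obtained a variant of Solmon's theorem under several further hypotheses.

We prove a version of Solmon's theorem for any two nonempty closed convex sets in a real Hilbert space. At each pair of points, one from each set, the lower limit of the Friedrichs angle between the tangent cones equals the lower limit of the Friedrichs angle between the inward normal cone of one set and the outward normal cone of the other. For closed convex cones, this sharpens the conical Hundal inequality and removes its angle hypothesis. It also gives Solmon's identity whenever the intersection of the cones and the intersection of their dual-polar pair are both subspaces. Finally, we answer a question of Bauschke, Ouyang, and Wang in the negative.
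\end{abstract}

\maketitle

\section{Introduction}

In all that follows,
\[
\boxed{\ \text{$\HH$ is a real Hilbert space of arbitrary dimension,}\ }
\]
and $\innp{\cdot,\cdot}$ and $\norm{\cdot}$ are its inner product and norm. The angles we work with are those of Deutsch and Hundal.

\begin{definition}{\bf (Dixmier and Friedrichs angle)} (see \cite{DH})
The cosine of the \emph{Dixmier angle} between nonempty convex subsets $A$ and $B$ of $\HH$ is
\[
c_0(A,B):=\sup\big\{\innp{a,b}\ \big|\ a\in\overline{\cone}(A),\ b\in\overline{\cone}(B),\ \norm{a}\le1,\ \norm{b}\le 1\big\}.
\]
The cosine of the \emph{Friedrichs angle} between nonempty closed convex cones $K_1$ and $K_2$ is
\[
c(K_1,K_2):=c_0\big(K_1\cap(K_1\cap K_2)^\ominus,\ K_2\cap(K_1\cap K_2)^\ominus\big).
\]
Here $A^\ominus:=\{y\in\HH\mid\sup\innp{A,y}\le0\}$ is the polar cone of $A$. Its dual cone is $A^\oplus:=-A^\ominus$.
\end{definition}

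For subspaces, the behaviour of these angles under duality is classical. A short new proof of item (iii) below was given by Bauschke, Khan, and Moursi \cite{BKM}.

\begin{fact}{\rm (see \cite[Lemma~14, Theorems~15 and~16]{Deutsch})}\label{f:linear}
For closed linear subspaces $M$ and $N$ of $\HH$, we have:
\begin{enumerate}
\item {\bf (Hundal)} If $c_0(M,N)<1$, then $c_0(M,N)\le c_0(M^\perp\cap X,N^\perp\cap X)$ for every closed linear subspace $X\supseteq M+N$.
\item {\bf (Krein, Krasnoselskii, and Milman)} If $M\cap N=\{0\}$ and $M+N=\HH$, then $c_0(M,N)=c_0(M^\perp,N^\perp)$.
\item {\bf (Solmon)} $c(M,N)=c(M^\perp,N^\perp)$.
\end{enumerate}
\end{fact}

Bauschke, Ouyang, and Wang \cite{BOW} investigated what remains of this for nonempty closed convex cones $K_1$ and $K_2$. Their two principal results are the following.

\begin{fact}{\rm \cite[Theorem~3.1]{BOW}}\label{f:BOW1}
If $c_0(K_1,K_2)<1$, then every convex set $X\supseteq K_1-K_2$ satisfies
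\[
c_0(K_1,K_2)\le c_0(K_1^\oplus\cap X,K_2^\ominus\cap X).
\]
\end{fact}

\begin{fact}{\rm \cite[Theorem~4.2]{BOW}}\label{f:BOW2}
Assume that $c(K_1,K_2)<1$, that $K:=K_1\cap K_2$ is linear, that $K_1^\oplus\cap K_2^\ominus$ is linear, that $\overline{K_1^\oplus+K}\cap K^\perp=K_1^\oplus$, and that $\overline{K_2^\ominus+K}\cap K^\perp=K_2^\ominus$. Then
\[
c(K_1,K_2)\le c(K_1^\oplus,K_2^\ominus).
\]
Equality holds if the pair $(K_1^\oplus,K_2^\ominus)$ satisfies the same assumptions.
\end{fact}

They also showed that this inequality can fail for general cones in $\RR^2$, and they asked whether any nonlinear cones satisfy the assumptions of Fact~\ref{f:BOW2}; see \cite[Question~4.1]{BOW}.

\emph{Our goal is to show that Solmon's identity holds for all nonempty closed convex sets once the base points are allowed to move.} Let $C_1$ and $C_2$ be such sets, and write $T_{C_i}$ and $N_{C_i}$ for their tangent and normal cones. Our main result, Theorem~\ref{t:main}, shows that for every $(\bar x_1,\bar x_2)\in C_1\times C_2$,
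\begin{equation}\label{e:intro}
\boxed{\ \limsup_{(x_1,x_2)\to(\bar x_1,\bar x_2)}c\big(T_{C_1}(x_1),T_{C_2}(x_2)\big)
=\limsup_{(x_1,x_2)\to(\bar x_1,\bar x_2)}c\big({-N_{C_1}(x_1)},N_{C_2}(x_2)\big).\ }
\end{equation}
Here and below, upper limits are taken within $C_1\times C_2$, and the limit point itself is included. The theorem also identifies the common value in terms of an error bound. A closed subspace is its own tangent cone at each of its points, so \eqref{e:intro} contains Solmon's theorem.

For closed convex cones we draw three conclusions.
\begin{itemize}
\item Fact~\ref{f:BOW1} holds without the assumption $c_0(K_1,K_2)<1$ if $c(K_1,K_2)$ is put on the left, and its right side can be replaced by a supremum over faces that is never larger (Theorem~\ref{t:Hundal}). The gain is real: under the assumptions of Fact~\ref{f:BOW1}, its right side equals $1$ unless both cones are subspaces (Corollary~\ref{c:one}), whereas the new bound is below $1$ for all polyhedral cones in finite dimensions.
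\item Of the five assumptions in Fact~\ref{f:BOW2}, the inequality needs only the linearity of $K_1^\oplus\cap K_2^\ominus$. Equality follows if $K_1\cap K_2$ is linear as well (Corollary~\ref{c:Solmon}).
\item Only subspaces satisfy all the assumptions of Fact~\ref{f:BOW2} (Theorem~\ref{t:question}). This settles \cite[Question~4.1]{BOW}.
\end{itemize}

Several other works are close to ours. Seeger and Sossa \cite{SS} relate the critical angles of two cones in a Euclidean space to those of the dual cones, and the vectors $b_1,b_2$ in the proof of Theorem~\ref{t:main} are modelled on their conjugate pairs. Pe\~na, Vera, and Zuluaga \cite{PVZ} express the Hoffman constant of a polyhedral mapping as a maximum over tangent cones, and they prove a duality inequality for polyhedral sublinear mappings whose domain is a subspace. These are polyhedral analogues, for Hoffman constants, of Theorem~\ref{t:Hundal} and Corollary~\ref{c:Solmon}. Their proof also moves the base point so that a direction can be reversed.

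Describing regularity constants by normal vectors is standard in the theory of transversality \cite{KLT,KT} and of the Lipschitz-like property relative to a set \cite{MLYY,MWY}. Our evaluation of the right side of \eqref{e:intro} follows that tradition. The main work concerns the left side. There we must find two tangent vectors that \emph{both} lie \emph{exactly} in the polar of the intersection of the tangent cones. Approximate membership is not enough, because $c$ is discontinuous, and no norm compactness is available. Proposition~\ref{p:key} supplies such vectors.

Section~\ref{s:aux} contains preliminaries. The main theorem and its consequences for cones are proved in Section~\ref{s:pos}. Section~\ref{s:neg} answers the question from \cite{BOW} and shows that some simpler forms of \eqref{e:intro} are false.

Our notation is mostly that of \cite{BC}. All cones are nonempty. For a closed convex set $C$ and $x\in C$, we put $T_C(x):=\overline{\cone}(C-x)$ and $N_C(x):=T_C(x)^\ominus$. The projector onto $C$ is $\Pro_C$, and $\dist(\cdot,C)$ is the distance to $C$.

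\section{Auxiliary results}\label{s:aux}

The next two facts are standard (see \cite{BC}) and will often be used without comment.

\begin{fact}\label{f:cones}
Let $K,K_1,K_2$ be closed convex cones in $\HH$, and let $z\in\HH$.
\begin{enumerate}
\item $K^{\ominus\ominus}=K^{\oplus\oplus}=K$ and $(K_1\cap K_2)^\ominus=\overline{K_1^\ominus+K_2^\ominus}$.
\item {\bf (Moreau)} $\Pro_{K^\ominus}z=z-\Pro_Kz$, and this vector is orthogonal to $\Pro_Kz$. Consequently, $\Pro_{K^\oplus}z=z+\Pro_K(-z)$.
\item $N_K(x)=K^\ominus\cap\{x\}^\perp$ for $x\in K$.
\item $\dist(\cdot,K)$ is sublinear, and $\innp{n,z}\le\norm{n}\dist(z,K)$ for $n\in K^\ominus$.
\end{enumerate}
\end{fact}

\begin{fact}\label{f:sets}
Let $C$ be a nonempty closed convex subset of a real Hilbert space.
\begin{enumerate}
\item If $x\in C$ and $p=\Pro_C(x+z)$, then $x+z-p\in N_C(p)$, $\norm{p-x}\le\norm{z}$, and $\norm{x+z-p}\le\norm{z}$.
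\item If $x^k\in C$, $n^k\in N_C(x^k)$, $x^k\to x$ strongly, and $n^k\rightharpoonup n$ weakly, then $n\in N_C(x)$.
\item A continuous, convex, and coercive function $f$ has a minimizer $x$ over $C$. If $f$ is differentiable at $x$, then $-\nabla f(x)\in N_C(x)$.
\end{enumerate}
\end{fact}

Given closed convex sets $C_1,C_2$ and $\bx=(x_1,x_2)\in C_1\times C_2$, we set
\begin{gather*}
\tau(\bx):=c\big(T_{C_1}(x_1),T_{C_2}(x_2)\big),\qquad
\nu(\bx):=c\big({-N_{C_1}(x_1)},N_{C_2}(x_2)\big),\\
W(\bx):=\overline{T_{C_2}(x_2)-T_{C_1}(x_1)}.
\end{gather*}
When $\bx$ is fixed, we abbreviate the cones to $T_i$, $N_i$, and $W$. Fact~\ref{f:cones}(i) gives
\begin{equation}\label{e:taunu}
\tau(\bx)=c_0\big(T_1\cap\overline{N_1+N_2},\,T_2\cap\overline{N_1+N_2}\big),
\qquad
\nu(\bx)=c_0\big((-N_1)\cap W,\,N_2\cap W\big).
\end{equation}

\begin{lemma}\label{l:usc}
For every $w\in\HH$, the functions $x_i\mapsto\dist(w,T_{C_i}(x_i))$ on $C_i$ and $\bx\mapsto\dist(w,W(\bx))$ on $C_1\times C_2$ are upper semicontinuous.
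\end{lemma}

\begin{proof}
They are the infima, over $\lambda_j\ge0$ and $z_j\in C_j$, of the continuous functions $\norm{w-\lambda_i(z_i-x_i)}$ and $\norm{w-\lambda_2(z_2-x_2)+\lambda_1(z_1-x_1)}$, respectively.
\end{proof}

The following lemma is needed only when the limiting angle is zero.

\begin{lemma}\label{l:small}
Let $K_1,K_2$ be closed convex cones, and let $s>0$. Suppose that $u\in K_1^\oplus$ and $v\in K_2^\ominus\cap(K_2-K_1)$ satisfy $\norm{v}=1$ and $\norm{u-v}\le s$. Then there are $z_i\in K_i$ and $n_i\in K_i^\ominus\cap\{z_i\}^\perp$, for $i=1,2$, such that
\[
n_1+n_2=-z_1,\qquad\norm{z_1}=1,\qquad\norm{z_1-z_2}\le3s.
\]
\end{lemma}

\begin{proof}
Write $v=w_2-w_1$ with $w_i\in K_i$, and put $\lambda:=4\norm{w_1}^2+1$. Let $(z_1,z_2)$ minimize $\norm{z_1}^2+\lambda\norm{z_2-z_1-v}^2$ over $K_1\times K_2$. The minimum is at most $\norm{w_1}^2$, so $\norm{z_2-z_1-v}\le\frac12$. Since $\innp{v,z_2}\le0\le\innp{u,z_1}$, we obtain
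\[
\tfrac12\le\innp{v,z_2-z_1}\le\innp{u-v,z_1}\le s\norm{z_1}.
\]
Hence $z_1\ne0$ and $\norm{z_1-z_2}\le\frac32\le3s\norm{z_1}$. Put $h:=\lambda(z_2-z_1-v)$. By optimality, $n_1:=h-z_1\in N_{K_1}(z_1)$ and $n_2:=-h\in N_{K_2}(z_2)$. Now divide $z_1,z_2,n_1,n_2$ by $\norm{z_1}$.
\end{proof}

\section{Positive results}\label{s:pos}

Translating a set together with its base point changes neither the tangent cone nor the normal cone. To prove \eqref{e:intro}, we may therefore replace $C_i$ by $C_i-\bar x_i$. Thus we assume from now on that
\[
\text{$C_1$ and $C_2$ are closed convex subsets of $\HH$ with $0\in C_1\cap C_2$.}
\]
Note that $C_1\cap(C_2+e)\neq\varnothing$ if and only if $e\in C_1-C_2$.

\begin{definition}\label{d:sigma}
Let $\sigma=\sigma(C_1,C_2)$ be the supremum of all $s\in[0,1]$ for which there is $r>0$ such that
\begin{equation}\label{e:eb}
s\dist\big(x,C_1\cap(C_2+e)\big)\le\dist(x,C_2+e)
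\end{equation}
whenever $x\in C_1$, $e\in C_1-C_2$, $\norm{x}<r$, and $\norm{e}<r$. We put $\gamma=\gamma(C_1,C_2):=\sqrt{1-\sigma^2}$.
\end{definition}

We shall prove that both sides of \eqref{e:intro} equal $\gamma$. The upper estimates come first.

\begin{lemma}\label{l:upper}
Let $s$ and $r$ be as in Definition~\ref{d:sigma}, and let $\bx\in C_1\times C_2$ satisfy $\norm{x_1},\norm{x_2}<r/2$. Then:
\begin{enumerate}
\item $s\dist(a,T_1\cap T_2)\le\norm{a-b}$ for all $a\in T_1$ and $b\in T_2$.
\item $s\big(\norm{n_2}-\dist(n_2,W)\big)\le\norm{n_1+n_2}$ for all $n_1\in N_1$ and $n_2\in N_2$.
\item $\max\{\tau(\bx),\nu(\bx)\}\le\sqrt{1-s^2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $a\in\cone(C_1-x_1)$ and $b\in\cone(C_2-x_2)$. For small $\lambda>0$, the points $x_1+\lambda a$ and $x_2+\lambda b$ belong to $C_1$ and $C_2$, respectively, and have norm less than $r/2$.

(i): Apply \eqref{e:eb} with $x=x_1+\lambda a$ and $e=x_1-x_2$. We have $C_1\cap(C_2+e)\subseteq x_1+(T_1\cap T_2)$ and $x_1+\lambda b\in C_2+e$. Hence $s\lambda\dist(a,T_1\cap T_2)\le\lambda\norm{a-b}$. The general case follows by continuity.

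(ii): Put $w:=b-a$ and $e:=x_1-x_2-\lambda w=(x_1+\lambda a)-(x_2+\lambda b)$. Write the projection of $x_1$ onto $C_1\cap(C_2+e)$ as $x_1+\lambda h$. Then $h\in T_1$ and $h+w\in T_2$. Since $\dist(x_1,C_2+e)\le\lambda\norm{w}$, \eqref{e:eb} gives $s\norm{h}\le\norm{w}$. Therefore
\[
s\innp{n_2,w}\le-s\innp{n_2,h}\le-s\innp{n_1+n_2,h}\le\norm{n_1+n_2}\norm{w}.
\]
By continuity, the inequality between the outer terms holds for every $w\in W$. The choice $w=\Pro_Wn_2$ yields $s\norm{\Pro_Wn_2}\le\norm{n_1+n_2}$. Finally, $\norm{\Pro_Wn_2}\ge\norm{n_2}-\dist(n_2,W)$.

(iii): Let $a\in T_1\cap(T_1\cap T_2)^\ominus$ and $b\in T_2$ be unit vectors with $t:=\innp{a,b}\ge0$. Then $\dist(a,T_1\cap T_2)=1$, so (i) gives $s\le\norm{a-tb}=\sqrt{1-t^2}$. Likewise, let $u\in-N_1$ and $v\in N_2\cap W$ be unit vectors with $t:=\innp{u,v}\ge0$. Then (ii) gives $s\le\norm{v-tu}=\sqrt{1-t^2}$. In both cases $t\le\sqrt{1-s^2}$.
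\end{proof}

The matching lower estimate for $\nu$ comes from a penalization argument.

\begin{lemma}\label{l:lower}
Let $\sigma<s<1$. Then there are points $\bx\in C_1\times C_2$ arbitrarily close to $\bo$ at which some $u\in-N_1$ and $v\in N_2$ satisfy
\[
u,v\in T_2-T_1,\qquad\norm{v}=1,\qquad\norm{u-v}\le s.
\]
\end{lemma}

\begin{proof}
Let $r>0$. Since $s>\sigma$, there are $x\in C_1$ and $e\in C_1-C_2$ of norm less than $r$, and $\eta\in\left]0,r\right[$, such that
\[
\alpha:=\dist(x,C_2+e)+s\eta<s\dist\big(x,C_1\cap(C_2+e)\big).
\]
Note that $\alpha<3r$, because $0\in C_2$. Let $\bx=(x_1,x_2)$ minimize
\[
f(y_1,y_2):=\norm{y_1-y_2-e}+s\sqrt{\norm{y_1-x}^2+\eta^2}
\]
over $C_1\times C_2$. Then $f(\bx)\le f(x,\Pro_{C_2}(x-e))=\alpha$. In particular, $\norm{x_1-x}<3r/s$ and $\norm{x_1-x_2-e}<3r$, so $\bx\to\bo$ as $r\to0$.

Since $s\norm{x_1-x}\le\alpha$, the point $x_1$ is not in $C_1\cap(C_2+e)$. Hence $x_1-x_2-e\ne0$, and $f$ is differentiable at $\bx$. Optimality gives
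\[
v:=\frac{x_1-x_2-e}{\norm{x_1-x_2-e}}\in N_2,
\qquad
u:=v-\frac{s(x-x_1)}{\sqrt{\norm{x_1-x}^2+\eta^2}}\in-N_1.
\]
Clearly $\norm{u-v}\le s$. Write $e=z_1-z_2$ with $z_i\in C_i$. Then $x_1-x_2-e=(z_2-x_2)-(z_1-x_1)$, so $v\in T_2-T_1$. As $x-x_1\in T_1$, we also have $u\in T_2-T_1$.
\end{proof}

\begin{proposition}\label{p:normal}
We have $\limsup_{\bx\to\bo}\nu(\bx)=\gamma$. Consequently, $\sigma(C_1,C_2)=\sigma(C_2,C_1)$.
\end{proposition}

\begin{proof}
Lemma~\ref{l:upper}(iii) gives ``$\le$'', which suffices if $\sigma=1$. Otherwise, let $\sigma<s<1$ and take $\bx,u,v$ from Lemma~\ref{l:lower}. Then $u\neq0$ and
\[
2\innp{u,v}\ge\norm{u}^2+1-s^2\ge2\norm{u}\sqrt{1-s^2}.
\]
Thus $\nu(\bx)\ge\sqrt{1-s^2}$ by \eqref{e:taunu}, and we let $s\downarrow\sigma$. The symmetry of $\sigma$ follows from $c(-N_1,N_2)=c(-N_2,N_1)$.
\end{proof}

We come to the key step. Starting from any two normal vectors, it produces nearby base points at which certain sums of normal vectors are tangent. Item (iii) keeps control of the inner product of the normal vectors.

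\begin{proposition}\label{p:key}
Let $\bx\in C_1\times C_2$, let $n_i\in N_{C_i}(x_i)$ for $i=1,2$, and let $\varepsilon>0$. Then there are $\by=(y_1,y_2)\in C_1\times C_2$ and $m_i,q_i\in N_{C_i}(y_i)$ such that, with
\[
a_1:=q_1+m_2\quad\text{and}\quad a_2:=m_1+q_2,
\]
the following hold for $i=1,2$:
\begin{enumerate}
\item $\norm{y_i-x_i}\le\varepsilon$ and $\norm{m_i}\le\norm{n_i}$.
\item $\dist(m_i-n_i,T_{C_i}(y_i))\le\varepsilon$.
\item $\innp{m_1,m_2}\le\innp{n_1,n_2}+\varepsilon$.
\item $a_i\in T_{C_i}(y_i)$ and $a_i\perp m_i$.
\item $\norm{a_i}^2+\norm{m_{3-i}+tm_i-a_i}^2\le\norm{m_{3-i}+tm_i}^2$ for every $t\in\RR$.
\end{enumerate}
\end{proposition}

\begin{proof}
After dividing $n_1,n_2$ by $R:=\max\{1,\norm{n_1},\norm{n_2}\}$ and $\varepsilon$ by $R^2$, we may assume that $\norm{n_i}\le1$. Put $\delta:=\min\{\frac12,\frac{\varepsilon}{4}\}$ and, for $k\ge0$,
\[
\delta_k:=2^{-k}\delta,\qquad\mu_0:=\delta,\qquad\lambda_k:=\delta_k\mu_k,\qquad\mu_{k+1}:=\delta_k\lambda_k.
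\]
Each term of the sequence $\mu_0,\lambda_0,\mu_1,\lambda_1,\dots$ is at most half of its predecessor.

\emph{Step~1: The iteration.} Start with $x_i^0:=x_i$ and $n_i^0:=n_i$. In round $k$, perform the following update first for $i=1$ with $z_1^k:=n_2^k$, and then for $i=2$ with $z_2^k:=n_1^{k+1}$:
\begin{gather*}
p_i^k:=\Pro_{C_i}(x_i^k-\mu_kz_i^k),\qquad a_i^k:=\frac{x_i^k-p_i^k}{\mu_k},\qquad q_i^k:=a_i^k-z_i^k,\\
x_i^{k+1}:=\Pro_{C_i}(p_i^k+\lambda_kn_i^k),\qquad n_i^{k+1}:=n_i^k+\frac{p_i^k-x_i^{k+1}}{\lambda_k}.
\end{gather*}
By Fact~\ref{f:sets}(i) and induction,
\[
q_i^k\in N_{C_i}(p_i^k),\qquad n_i^k\in N_{C_i}(x_i^k),\qquad\norm{n_i^{k+1}}\le\norm{n_i^k}\le1,\qquad\norm{a_i^k}\le1,
\]
and also $\norm{p_i^k-x_i^k}\le\mu_k$ and $\norm{x_i^{k+1}-p_i^k}\le\lambda_k$. Hence $(x_i^k)_k$ and $(p_i^k)_k$ converge to a common limit $y_i=:x_i^\infty$ in $C_i$. For $0\le k<l\le\infty$, we have
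\begin{equation}\label{e:tails}
\norm{y_i-x_i}\le2\delta,\qquad\norm{y_i-p_i^k}\le2\delta_k\mu_k,\qquad\norm{x_i^l-x_i^{k+1}}\le2\delta_k\lambda_k.
\end{equation}

\emph{Step~2: The normal vectors converge strongly.} For $k<l\le\infty$, the vector $(p_i^k-x_i^l)/\lambda_k$ lies in $T_{C_i}(x_i^l)$. By \eqref{e:tails}, it is within $2\delta_k$ of $n_i^{k+1}-n_i^k$. Thus
\begin{equation}\label{e:incr}
\dist\big(n_i^{k+1}-n_i^k,T_{C_i}(x_i^l)\big)\le2\delta_k\qquad(k<l\le\infty).
\end{equation}
Let $j<l<\infty$. Summing over $j\le k<l$ gives $\dist(n_i^l-n_i^j,T_{C_i}(x_i^l))\le4\delta_j$. Hence $\innp{n_i^l-n_i^j,n_i^l}\le4\delta_j$ by Fact~\ref{f:cones}(iv), and therefore
\[
\norm{n_i^l-n_i^j}^2=\norm{n_i^j}^2-\norm{n_i^l}^2+2\innp{n_i^l-n_i^j,n_i^l}\le\norm{n_i^j}^2-\norm{n_i^l}^2+8\delta_j.
\]
The norms $\norm{n_i^k}$ are nonincreasing, so $(n_i^k)_k$ is a Cauchy sequence. Its limit $m_i$ belongs to $N_{C_i}(y_i)$ by Fact~\ref{f:sets}(ii), and (i) holds. Summing \eqref{e:incr} over all $k$, with $l=\infty$, proves (ii).

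\emph{Step~3: The inner product.} Because $n_i^k\in N_{C_i}(x_i^k)$ and $q_i^k\in N_{C_i}(p_i^k)$, we have
\begin{equation}\label{e:signs}
\innp{n_i^k,a_i^k}\ge0\quad\text{and}\quad\innp{n_i^{k+1}-n_i^k,q_i^k}\ge0.
\end{equation}
Because $n_i^{k+1}\in N_{C_i}(x_i^{k+1})$, we also have
\[
\mu_k\innp{n_i^{k+1},a_i^k}=\innp{n_i^{k+1},x_i^k-x_i^{k+1}}+\innp{n_i^{k+1},x_i^{k+1}-p_i^k}\le\lambda_k=\delta_k\mu_k.
\]
As $z_i^k=a_i^k-q_i^k$, these three inequalities give $\innp{n_i^{k+1}-n_i^k,z_i^k}\le\delta_k$. Adding the cases $i=1$ and $i=2$, we find
\[
\innp{n_1^{k+1},n_2^{k+1}}\le\innp{n_1^k,n_2^k}+2\delta_k.
\]
Summation over $k$ proves (iii).

\emph{Step~4: The tangent vectors.} Pass to a subsequence along which $a_i^k\rightharpoonup a_i$ for $i=1,2$. By Step~2, $z_i^k\to m_{3-i}$. Hence $q_i^k\rightharpoonup q_i:=a_i-m_{3-i}$, and $q_i\in N_{C_i}(y_i)$ by Fact~\ref{f:sets}(ii).

The vector $(x_i^k-y_i)/\mu_k$ lies in $T_{C_i}(y_i)$ and, by \eqref{e:tails}, is within $2\delta_k$ of $a_i^k$. Since $T_{C_i}(y_i)$ is weakly closed, it contains $a_i$. In particular, $\innp{m_i,a_i}\le0$. The reverse inequality follows from \eqref{e:signs} and the strong convergence $n_i^k\to m_i$. This proves (iv).

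Finally, $m_{3-i}+tm_i-a_i=tm_i-q_i$, and $\innp{a_i,tm_i-q_i}=-\innp{a_i,q_i}\ge0$. This proves (v).
\end{proof}

We can now prove the main result.

\begin{theorem}{\bf (Solmon's theorem for convex sets)}\label{t:main}
Let $C_1$ and $C_2$ be closed convex subsets of $\HH$ that contain $0$. Then
\[
\limsup_{\bx\to\bo}c\big(T_{C_1}(x_1),T_{C_2}(x_2)\big)
=\limsup_{\bx\to\bo}c\big({-N_{C_1}(x_1)},N_{C_2}(x_2)\big)
=\sqrt{1-\sigma(C_1,C_2)^2}.
\]
Consequently, \eqref{e:intro} holds for all nonempty closed convex sets and all pairs of base points.
\end{theorem}

\begin{proof}
In view of Lemma~\ref{l:upper}(iii) and Proposition~\ref{p:normal}, it remains to show that $\limsup_{\bx\to\bo}\tau(\bx)\ge\gamma$. This is trivial if $\sigma=1$. By \eqref{e:taunu}, the vectors provided by Proposition~\ref{p:key} always satisfy
\begin{equation}\label{e:test}
\innp{a_1,a_2}\le\tau(\by)\norm{a_1}\norm{a_2}.
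\end{equation}
Items (i)--(v) below refer to that proposition.

\emph{Case~1: $0<\sigma<1$.} We work with sequences and suppress their index. By Proposition~\ref{p:normal} and \eqref{e:taunu}, there are points $\bx\to\bo$ and unit vectors
\[
n_1\in N_{C_1}(x_1)\cap(-W(\bx)),\qquad n_2\in N_{C_2}(x_2)\cap W(\bx)
\]
with $\innp{n_1,n_2}\to-\gamma$. Apply Proposition~\ref{p:key} to each term. By Lemma~\ref{l:usc}, we can let $\varepsilon\to0$ so fast that $\dist(n_1,-W(\by))\to0$ and $\dist(n_2,W(\by))\to0$. We have $\by\to\bo$ by (i). Since $T_{C_1}(y_1)\subseteq-W(\by)$ and $T_{C_2}(y_2)\subseteq W(\by)$, item (ii) gives
\[
\dist(m_1,-W(\by))\to0\quad\text{and}\quad\dist(m_2,W(\by))\to0.
\]
For each $s\in\left]0,\sigma\right[$, Lemma~\ref{l:upper}(ii) eventually applies at $\by$ to the normal vectors $q_1$ and $m_2$. Since $\sigma$ is symmetric, it also applies to $q_2$ and $m_1$, with the two sets interchanged. As $\norm{m_i}\le1$, we obtain
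\[
\norm{a_1}^2\ge\sigma^2\norm{m_2}^2-o(1)\quad\text{and}\quad\norm{a_2}^2\ge\sigma^2\norm{m_1}^2-o(1).
\]
Put $b_1:=m_2+\gamma m_1$ and $b_2:=m_1+\gamma m_2$. Using (v) with $t=\gamma$, and the identity $1+\gamma^2-\sigma^2=2\gamma^2$, we get
\begin{align*}
0\le\sum_{i=1}^2\norm{b_i-a_i}^2&\le\sum_{i=1}^2\big(\norm{b_i}^2-\norm{a_i}^2\big)\\
&\le2\gamma^2\big(\norm{m_1}^2+\norm{m_2}^2-2\big)+4\gamma\big(\innp{m_1,m_2}+\gamma\big)+o(1).
\end{align*}
In the last line, the first bracket is nonpositive by (i), and the second has a nonpositive upper limit by (iii). Since $\gamma>0$, it follows that
\[
\norm{m_i}\to1,\qquad\innp{m_1,m_2}\to-\gamma,\qquad a_i-b_i\to0.
\]
Hence $\norm{a_i}^2\to1-\gamma^2=\sigma^2>0$ and $\innp{a_1,a_2}\to2\gamma-\gamma(1+\gamma^2)=\gamma\sigma^2$. Now \eqref{e:test} gives $\liminf\tau(\by)\ge\gamma$.

\emph{Case~2: $\sigma=0$.} Fix $s\in\left]0,1\right[$. Take $\bx$ from Lemma~\ref{l:lower} with $\norm{x_1},\norm{x_2}<s$, and apply Lemma~\ref{l:small} to the cones $T_{C_i}(x_i)$. We obtain $z_i\in T_{C_i}(x_i)$ and $n_i\in N_{C_i}(x_i)$ with
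\[
n_i\perp z_i,\qquad n_1+n_2=-z_1,\qquad\norm{z_1}=1,\qquad\norm{z_1-z_2}\le3s.
\]
Keep these data fixed and apply Proposition~\ref{p:key}. The symbol $o(1)$ now refers to $\varepsilon\to0$. By (i) and (ii),
\[
\norm{m_i}^2+\norm{m_i-n_i}^2=\norm{n_i}^2+2\innp{m_i-n_i,m_i}\le\norm{n_i}^2+o(1).
\]
Together with (iii), this yields
\[
\norm{m_1+m_2}^2+\norm{m_1-n_1}^2+\norm{m_2-n_2}^2\le\norm{n_1+n_2}^2+o(1)=1+o(1).
\]
Thus $\norm{m_i-n_i}\le1+o(1)$. By (v) with $t=1$, we also have $\norm{a_i}\le1+o(1)$. Since $q_2-n_2=a_2+z_1-(m_1-n_1)$, it follows that $\norm{q_2-n_2}\le3+o(1)$.

Fix $i$ and write $a_i=g_1+g_2$, where $(g_1,g_2)$ is $(q_1,m_2)$ if $i=1$ and $(m_1,q_2)$ if $i=2$. In both cases, the vectors $g_j\in N_{C_j}(y_j)$ stay bounded and $\norm{g_2-n_2}\le3+o(1)$. By Lemma~\ref{l:usc},
\[
\innp{g_j,z_j}\le\norm{g_j}\dist\big(z_j,T_{C_j}(y_j)\big)=o(1).
\]
Since $a_i+z_1=(g_1-n_1)+(g_2-n_2)$ and $n_j\perp z_j$, we obtain
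\[
\innp{a_i+z_1,z_1}=\innp{g_1,z_1}+\innp{g_2,z_2}+\innp{g_2-n_2,z_1-z_2}\le9s+o(1).
\]
Consequently,
\[
\norm{a_i+z_1}^2=\norm{a_i}^2-1+2\innp{a_i+z_1,z_1}\le18s+o(1).
\]
For small $\varepsilon$, we therefore have $\norm{y_1},\norm{y_2}<2s$, and both $a_1$ and $a_2$ lie within $5\sqrt{s}$ of the unit vector $-z_1$. Letting $s\downarrow0$ and using \eqref{e:test}, we conclude that $\limsup_{\by\to\bo}\tau(\by)=1=\gamma$.
\end{proof}

For cones, the theorem has the following global form.

\begin{theorem}{\bf (Hundal's lemma for arbitrary closed convex cones)}\label{t:Hundal}
Let $K_1,K_2$ be closed convex cones in $\HH$, put $D:=K_1^\oplus\cap K_2^\ominus$, and let $X$ be a convex set containing $K_1-K_2$. Then
\begin{equation}\label{e:global}
\begin{aligned}
\gamma(K_1,K_2)&=\sup_{x_1\in K_1,\,x_2\in K_2}c\big(T_{K_1}(x_1),T_{K_2}(x_2)\big)\\
&=\sup_{x_1\in K_1,\,x_2\in K_2}c\big(K_1^\oplus\cap\{x_1\}^\perp,K_2^\ominus\cap\{x_2\}^\perp\big)
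\end{aligned}
\end{equation}
and
\begin{equation}\label{e:Hundal}
c(K_1,K_2)\le\gamma(K_1,K_2)\le c_0(K_1^\oplus\cap X,K_2^\ominus\cap X).
\end{equation}
Moreover:
\begin{enumerate}
\item If $D$ is a linear subspace, then
\[
\gamma(K_1,K_2)=c(K_1^\oplus,K_2^\ominus)=c_0\big(K_1^\oplus\cap(K_1-K_2),K_2^\ominus\cap(K_1-K_2)\big).
\]
\item If $D$ is not a linear subspace, then $c_0(K_1^\oplus\cap X,K_2^\ominus\cap X)=1$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $C_i=K_i$, the functions $\tau$ and $\nu$ are invariant under multiplication of $\bx$ by positive scalars. Their upper limits at $\bo$ are therefore their suprema, and \eqref{e:global} follows from Theorem~\ref{t:main} and Fact~\ref{f:cones}(iii). The first inequality in \eqref{e:Hundal} holds because $c(K_1,K_2)=\tau(\bo)$. The second follows from (i), (ii), and the monotonicity of $c_0$. It remains to prove (i) and (ii).

Put $Y:=K_1-K_2$, so that $\overline{Y}=D^\oplus$. By Fact~\ref{f:cones}(ii), the projectors onto $K_1^\oplus$ and $K_2^\ominus$ map $Y$ into itself. Since they are continuous, $K_1^\oplus\cap Y$ is dense in $K_1^\oplus\cap\overline{Y}$, and $K_2^\ominus\cap Y$ is dense in $K_2^\ominus\cap\overline{Y}$. Hence
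\begin{equation}\label{e:dense}
c_0(K_1^\oplus\cap D^\oplus,K_2^\ominus\cap D^\oplus)=c_0(K_1^\oplus\cap Y,K_2^\ominus\cap Y)\le c_0(K_1^\oplus\cap X,K_2^\ominus\cap X).
\end{equation}

(i): Here $D^\oplus=D^\ominus=D^\perp$, so the first term of \eqref{e:dense} is $c(K_1^\oplus,K_2^\ominus)$. Since $D=-D$, the subspace $D$ is orthogonal to $K_1$ and to $K_2$. Thus, for all $x_i\in K_i$, the cones $F_1:=K_1^\oplus\cap\{x_1\}^\perp$ and $F_2:=K_2^\ominus\cap\{x_2\}^\perp$ have intersection $D$. It follows that
\[
\nu(\bx)=c_0(F_1\cap D^\perp,F_2\cap D^\perp)\le c(K_1^\oplus,K_2^\ominus)=\nu(\bo).
\]
Now use \eqref{e:global}.

(ii): Choose $w\in D$ with $-w\notin D$. Then $\Pro_{D^\oplus}w=w+\Pro_D(-w)$ is a nonzero element of $D\cap D^\oplus$. (In finite dimensions, the existence of such an element goes back to Gaddum \cite{Gaddum}.) So the first term of \eqref{e:dense} equals $1$.
\end{proof}

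\begin{remark}{\bf (comparison with Fact~\ref{f:BOW1})}\label{r:compare}
If $c_0(K_1,K_2)<1$, then $K_1\cap K_2=\{0\}$ and $c(K_1,K_2)=c_0(K_1,K_2)$. Hence \eqref{e:Hundal} contains Fact~\ref{f:BOW1}.

Suppose next that $\HH$ is finite-dimensional. The two cones in the definition of $c$ meet only at $0$, so $c$ is always less than $1$ by compactness. A polyhedral cone has finitely many faces. Thus \eqref{e:global} shows that $\gamma(K_1,K_2)<1$ whenever $K_1$ and $K_2$ are polyhedral.
\end{remark}

\begin{corollary}{\bf (conical Solmon theorem)}\label{c:Solmon}
Let $K_1,K_2$ be closed convex cones in $\HH$.
\begin{enumerate}
\item If $K_1^\oplus\cap K_2^\ominus$ is a linear subspace, then $c(K_1,K_2)\le c(K_1^\oplus,K_2^\ominus)$.
\item If $K_1\cap K_2$ is a linear subspace, then $c(K_1,K_2)\ge c(K_1^\oplus,K_2^\ominus)$.
\end{enumerate}
In particular, equality holds if both intersections are linear subspaces.
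\end{corollary}

\begin{proof}
For (i), combine \eqref{e:Hundal} with Theorem~\ref{t:Hundal}(i). For (ii), apply (i) to the pair $(K_1^\oplus,K_2^\ominus)$.
\end{proof}

By \cite[Theorem~4.1]{BOW}, the conditions $K_1\cap K_2=\{0\}$ and $K_1-K_2=\HH$ together force both cones to be subspaces. Either condition alone, however, gives an exact formula.

\begin{corollary}{\bf (conical Krein--Krasnoselskii--Milman theorem)}
Let $K_1,K_2$ be closed convex cones in $\HH$.
\begin{enumerate}
\item If $K_1-K_2$ is dense in $\HH$, then
\[
c_0(K_1^\oplus,K_2^\ominus)=\sup_{x_1\in K_1,\,x_2\in K_2}c\big(T_{K_1}(x_1),T_{K_2}(x_2)\big).
\]
\item If $K_1\cap K_2=\{0\}$, then
\[
c_0(K_1,K_2)=\sup_{u\in K_1^\oplus,\,v\in K_2^\ominus}c\big(T_{K_1^\oplus}(u),T_{K_2^\ominus}(v)\big).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
In (i) we have $K_1^\oplus\cap K_2^\ominus=\{0\}$, so $c_0(K_1^\oplus,K_2^\ominus)=c(K_1^\oplus,K_2^\ominus)$. Now use Theorem~\ref{t:Hundal}(i) and \eqref{e:global}. Item (ii) is item (i) for the pair $(K_1^\oplus,K_2^\ominus)$.
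\end{proof}

The next example shows that Corollary~\ref{c:Solmon}(i) applies to nonlinear cones and is sharp for them at every acute angle.

\begin{example}
Let $L_1,L_2$ be lines through the origin of $\RR^2$ that meet at an angle $\theta\in\left]0,\pi/2\right[$, and put $K_i:=L_i\times\RR_+\subseteq\RR^3$. Then $K_1\cap K_2=\{0\}\times\RR_+$, so neither Fact~\ref{f:BOW1} nor Fact~\ref{f:BOW2} applies. We have $K_i\cap(K_1\cap K_2)^\ominus=L_i\times\{0\}$, $K_1^\oplus=L_1^\perp\times\RR_+$, and $K_2^\ominus=L_2^\perp\times\RR_-$. Hence $K_1^\oplus\cap K_2^\ominus=\{0\}$ and
\[
c(K_1,K_2)=\cos\theta=c(K_1^\oplus,K_2^\ominus).
\]
\end{example}

\section{Negative results}\label{s:neg}

We first answer \cite[Question~4.1]{BOW}. The first three assumptions of Fact~\ref{f:BOW2} already exclude nonlinear cones.

\begin{theorem}\label{t:question}
Let $K_1,K_2$ be closed convex cones in $\HH$ with $c(K_1,K_2)<1$. If $K_1\cap K_2$ and $K_1^\oplus\cap K_2^\ominus$ are linear subspaces, then so are $K_1$ and $K_2$.
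\end{theorem}

\begin{proof}
By Theorem~\ref{t:Hundal}(i) and Corollary~\ref{c:Solmon}, we have $\gamma(K_1,K_2)=c(K_1,K_2)<1$. So \eqref{e:eb} holds for some $s>0$. By homogeneity, it holds for all $x\in K_1$ and all $e\in K_1-K_2$.

Let $e\in\overline{K_1-K_2}$. Choose $e_k\in K_1-K_2$ with $e_k\to e$ and $\sum_k\norm{e_{k+1}-e_k}<\infty$. Pick $w_0\in K_1\cap(K_2+e_0)$, and let $w_{k+1}$ be the projection of $w_k$ onto $K_1\cap(K_2+e_{k+1})$. Then
\[
s\norm{w_{k+1}-w_k}\le\dist(w_k,K_2+e_{k+1})\le\norm{e_{k+1}-e_k}.
\]
Hence $(w_k)_k$ converges to a point of $K_1\cap(K_2+e)$, and $e\in K_1-K_2$. Thus $K_1-K_2$ is closed, and so it equals the linear subspace $(K_1^\oplus\cap K_2^\ominus)^\perp$.

We finish as in the proof of \cite[Lemma~4.1]{BOW}. Let $x\in K_1$, and write $-x=y_1-y_2$ with $y_i\in K_i$. Then $y_2=x+y_1$ lies in the subspace $K_1\cap K_2$. Hence $-y_2\in K_1$ and $-x\in K_1$. So $K_1$ is linear. Since $K_2-K_1=K_1-K_2$, the same argument applies to $K_2$.
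\end{proof}

\begin{corollary}\label{c:one}
Let $K_1,K_2$ be closed convex cones, not both linear, with $c_0(K_1,K_2)<1$. Then $c_0(K_1^\oplus\cap X,K_2^\ominus\cap X)=1$ for every convex set $X\supseteq K_1-K_2$.
\end{corollary}

\begin{proof}
We have $K_1\cap K_2=\{0\}$ and $c(K_1,K_2)<1$. By Theorem~\ref{t:question}, $K_1^\oplus\cap K_2^\ominus$ is not linear. Apply Theorem~\ref{t:Hundal}(ii).
\end{proof}

In view of Remark~\ref{r:compare}, the bound $\gamma(K_1,K_2)$ is therefore strictly better than the bound in Fact~\ref{f:BOW1} for every finite-dimensional polyhedral pair, not both linear, to which that fact applies. In the following example it is exact.

\begin{example}\label{ex:plane}
Consider the cones $K_1:=\RR^2_+$ and $K_2:=\{(\xi_1,\xi_2)\in\RR^2\mid\xi_1+\xi_2\le0\}$ from \cite[Example~3.1]{BOW}. They meet only at $0$, and $c_0(K_1,K_2)=c(K_1,K_2)=1/\sqrt2$. The faces of $K_1^\oplus=\RR^2_+$ are $\{0\}$, the two coordinate rays, and $\RR^2_+$. The faces of $K_2^\ominus=\RR_+(1,1)$ are $\{0\}$ and $K_2^\ominus$. A coordinate ray paired with $K_2^\ominus$ has Friedrichs cosine $1/\sqrt2$. All the other pairs are nested and have Friedrichs cosine $0$. Hence, for every convex set $X\supseteq K_1-K_2$,
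\[
c_0(K_1,K_2)=\gamma(K_1,K_2)=\tfrac1{\sqrt2}<1=c_0(K_1^\oplus\cap X,K_2^\ominus\cap X).
\]
\end{example}

\begin{remark}{\bf (the base points must move independently)}
In Example~\ref{ex:plane}, we have $\tau(\bo)=1/\sqrt2$ and $\nu(\bo)=0$. So the upper limits in \eqref{e:intro} cannot be omitted, and neither can the hypothesis of Corollary~\ref{c:Solmon}(i). Since $K_1\cap K_2=\{0\}$, the identity also fails if we require $x_1=x_2$.
\end{remark}

\begin{remark}{\bf (the minus sign is needed)}
In the same example, $N_{K_1}(x_1)\subseteq\RR^2_-$ and $N_{K_2}(x_2)\subseteq\RR_+(1,1)$. Thus $c(N_{K_1}(x_1),N_{K_2}(x_2))=0$ at all base points, and \eqref{e:intro} is false with two outward normal cones.
\end{remark}

The first inequality in \eqref{e:Hundal} is an equality for subspaces and in both of our examples. It is strict for the pair $(K_1^\oplus,K_2^\ominus)$ from Example~\ref{ex:plane}, where $c=0$ and, by Theorem~\ref{t:Hundal}(i), $\gamma=1/\sqrt2$. We leave the following problem open.

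\begin{question}
Which pairs of closed convex cones satisfy $c(K_1,K_2)=\gamma(K_1,K_2)$?
\end{question}

\end{document}
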